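# A DETERMINANT PROOF OF CONVERGENCE FOR THE k-STEP LANCZOS METHOD WITH EXACT SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted Lanczos method with exact shifts is considered for a real symmetric matrix in exact arithmetic. If the starting vector has a component in the eigenspace of each of the $k$ largest distinct eigenvalues, then the $k$ retained Ritz values converge to those eigenvalues. Sorensen proved this under an additional hypothesis on the subdiagonal elements, which Aishima later removed. A short proof without that hypothesis is given here. One $k\times k$ determinant is shown to grow at each restart by an amount at least proportional to the error in the Ritz values. Since it cannot exceed one, the errors have a finite sum. The only tool is the Cauchy interlacing theorem. The same inequality gives an explicit linear rate, valid from the first restart.

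**Key words:** Lanczos method, implicit restarting, exact shifts, polynomial filter, global convergence.

**AMS subject classification:** 65F15

## 1. Introduction.

A few extreme eigenvalues of a large symmetric matrix are commonly computed by the Lanczos process, restarted periodically to limit storage. In Sorensen's method [9], a factorization of length $k$ is extended to length $k+p$ and then contracted by $p$ shifted QR steps. The shifts are called *exact* when they are the $p$ unwanted Ritz values. With this choice the method is mathematically equivalent to thick restarting [10].

The main convergence result of [9] is its Theorem 5.10. It asserts that the retained Ritz values tend to the $k$ largest eigenvalues under two hypotheses. The starting vector must have a component along each wanted eigenvector, and the subdiagonal elements of the retained tridiagonal matrices must stay above a fixed positive number. The purpose of this paper is to give a simpler proof, which uses only the first hypothesis.

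Section 2 fixes notation. The proof consists of one lemma in Section 3 and a telescoping sum in Section 4. The remaining sections are supplementary. Section 5 derives a rate of convergence, and shows that for $k\ge2$ the subdiagonal hypothesis fails in every nonterminating run, so that it is essential to do without it. Section 6 treats the other convergence theorem of [9], in which the shifts are fixed.

The convergence statement itself is known. The case $k=1$ goes back to Karush [5]. Sorensen's argument first shows that the Ritz values increase, then uses a secular equation to show that their limits are eigenvalues, and finally excludes the wrong eigenvalues by contradiction, one index at a time. The closest work to the present one is that of Aishima [1], who removed the subdiagonal hypothesis and also allowed the dimensions to vary between restarts. According to his summary, on which I rely for this comparison, his proof is built on convergence properties of the Rayleigh–Ritz procedure drawn from Crouzeix, Philippe and Sadkane [3]. Casulli, Kressner and Shao [2] note that the results of [1] and [9] give no rate.

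Several ingredients used below are also known. The relation $\psi(A)V=V_+R$ is the link between implicit restarting and subspace iteration studied by Lehoucq [6]. That exact shifts retain the wanted Ritz vectors is shown in [9] and by Morgan [7]. Both facts are proved again here. Determinants of the kind used below have served to measure the progress of stochastic subspace algorithms in the work of De Sa, Olukotun and Ré [4] and of Zhang and Balzano [11].

The contribution here is the observation that, with exact shifts, the filter multiplies the volume of the projection onto the wanted eigenvectors by $\prod\psi(\lambda_j)$, while it multiplies the total volume by at most $\prod\psi(\theta_j)$. This compares the Ritz values $\theta_j$ directly with the wanted eigenvalues $\lambda_j$, all at once. Thus there is no need to prove that limits exist and then identify them. Monotonicity of Ritz values, residual estimates, subsequences and deflation play no part.

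## 2. The Lanczos Factorization.

Until Section 6, $A$ is a real symmetric matrix of order $n$. Arithmetic is exact throughout. For a unit vector $v$, put $\mathcal K_j(v)=\operatorname{Span}\{v,Av,\dots,A^{j-1}v\}$. For $N\le\dim\mathcal K_n(v)$, the result of $N$ Lanczos steps is

$$AW=WT+re_N^T,\qquad W^TW=I_N,\quad W^Tr=0,\quad We_1=v. \tag{2.1}$$

The first $j$ columns of $W$ span $\mathcal K_j(v)$. The matrix $T=W^TAW$ is tridiagonal with positive subdiagonal elements $\beta_1,\dots,\beta_{N-1}$, so its eigenvalues are simple. The residual $r$ vanishes exactly when $N=\dim\mathcal K_n(v)$.

Let $v^{(0)}$ be the starting vector. Call an eigenvalue of $A$ *present* if $v^{(0)}$ is not orthogonal to its eigenspace. Let

$$\lambda_1>\lambda_2>\dots>\lambda_d$$

be the eigenvalues that are present, and let $q_j$ be the normalized projection of $v^{(0)}$ onto the eigenspace of $\lambda_j$. The span of $q_1,\dots,q_d$ is invariant and contains $v^{(0)}$, so it contains every vector that the iteration produces. We therefore replace $A$ by its restriction to this span. Its eigenvalues are then exactly $\lambda_1,\dots,\lambda_d$, each simple, and $q_j^Tv^{(0)}\ne0$ for every $j$. Assuming $d\ge k$, put

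$$Q=(q_1,\dots,q_k),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad L=\lambda_1-\lambda_d .$$

The following part of the Cauchy interlacing theorem will be used; see [8].

**THEOREM 2.2.** *Let $B$ be symmetric with eigenvalues $b_1\ge\dots\ge b_\ell$, and let $Z$ have orthonormal columns. Then the $j$-th largest eigenvalue of $Z^TBZ$ lies in $[b_\ell,b_j]$.*

## 3. The Effect of One Restart.

Fix integers $k,p\ge1$. In terms of starting vectors, the exact shift iteration is as follows.

**ALGORITHM 3.1.** For $m=0,1,2,\dots$

1. Run the Lanczos process from $v=v^{(m)}$ for $k+p$ steps to obtain (2.1). If $r=0$ at or before step $k+p$, return the $k$ largest eigenvalues of the current $T$ and stop.
2. Let $\theta_1>\dots>\theta_k>\mu_1>\dots>\mu_p$ be the eigenvalues of $T$, and put $\psi(\lambda)=\prod_{i=1}^p(\lambda-\mu_i)$.
3. Put $v^{(m+1)}=v_+=\psi(A)v/\|\psi(A)v\|$.

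This is the sequence analyzed in [9, Theorem 5.10]. The QR steps of [9] are an economical way to obtain the $k$-step factorization belonging to $v_+$.

If $\dim\mathcal K_k(v)=k$, let $V$ consist of the first $k$ Lanczos vectors generated from $v$, and define

$$\delta(v)=|\det Q^TV|. \tag{3.2}$$

Since $\|Q^TV\|\le1$, we have $\delta(v)\le1$. The matrix that corresponds to $v_+$ is denoted by $V_+$.

**LEMMA 3.3.** *Suppose that $\delta(v)>0$ and that the algorithm does not stop at Step 1. Then $v_+$ is well defined, $\dim\mathcal K_k(v_+)=k$, and*

$$\delta(v_+)\ \ge\ \delta(v)\prod_{j=1}^k\frac{\psi(\lambda_j)}{\psi(\theta_j)} . \tag{3.4}$$

*Moreover, $V_+^TAV_+$ has the eigenvalues $\theta_1,\dots,\theta_k$.*

*Proof.* Theorem 2.2 gives $\lambda_j\ge\theta_j>\mu_1$, so $\psi(\lambda_j)$ and $\psi(\theta_j)$ are positive for $j\le k$. Hence $Q^T\psi(A)V=\psi(\Lambda)Q^TV$ is nonsingular, and $\psi(A)V$ has rank $k$. In particular $\psi(A)v\ne0$. The range of $\psi(A)V$ is $\mathcal K_k(v_+)$, so $\psi(A)V=V_+R$ for some $k\times k$ matrix $R$. Multiplying by $Q^T$ and taking determinants gives

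$$\delta(v)\prod_{j=1}^k\psi(\lambda_j)=\delta(v_+)\,|\det R| . \tag{3.5}$$

Write $V=WE$, where $E$ consists of the first $k$ columns of $I_{k+p}$. Since $T$ is tridiagonal, $e_{k+p}^TT^iE=0$ for $0\le i<p$. For these $i$, (2.1) gives $AWT^iE=WT^{i+1}E$, and therefore

$$V_+R=\psi(A)V=W\psi(T)E . \tag{3.6}$$

Thus $R^TR=E^T\psi(T)^2E$. The eigenvalues of $\psi(T)^2$ are $\psi(\theta_1)^2,\dots,\psi(\theta_k)^2$ and $p$ zeros. By Theorem 2.2,

$$|\det R|\le\prod_{j=1}^k\psi(\theta_j),$$

and (3.4) follows from (3.5).

Finally, $\psi(T)E$ and $\psi(T)$ both have rank $k$. They therefore have the same range, namely the invariant subspace of $T$ belonging to $\theta_1,\dots,\theta_k$. By (3.6), $V_+=WY$ for an orthonormal basis $Y$ of this subspace, and $V_+^TAV_+=Y^TTY$ has the stated eigenvalues. □

## 4. The Convergence Theorem.

Let $V_m$ consist of the first $k$ Lanczos vectors generated from $v^{(m)}$. Let $\theta_{1,m}>\dots>\theta_{k,m}$ be the eigenvalues of the retained matrix $V_m^TAV_m$, and put

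$$\delta_m=\delta(v^{(m)}),\qquad \varepsilon_m=\sum_{j=1}^k(\lambda_j-\theta_{j,m}).$$

Each term of $\varepsilon_m$ is nonnegative by Theorem 2.2.

**THEOREM 4.1.** *Let $A$ be real symmetric. Suppose that at least $k$ distinct eigenvalues are present in $v^{(0)}$, and let $\lambda_1>\dots>\lambda_k$ be the largest of them. Then $\delta_0>0$, and either Algorithm 3.1 stops and returns $\lambda_1,\dots,\lambda_k$, or it runs indefinitely and*

$$\sum_{m=1}^\infty\varepsilon_m\ \le\ \frac Lp\left(\frac1{\delta_0}-1\right). \tag{4.2}$$

*In the latter case, $\theta_{j,m}\to\lambda_j$ for $j=1,\dots,k$.*

*Proof.* If $f$ is a polynomial of degree less than $k$ and $Q^Tf(A)v^{(0)}=0$, then $f$ vanishes at $\lambda_1,\dots,\lambda_k$, so $f=0$. Hence $\dim\mathcal K_k(v^{(0)})=k$ and $\delta_0>0$.

At each restart $0<\theta_j-\mu_i\le L$, so

$$\prod_{j=1}^k\frac{\psi(\lambda_j)}{\psi(\theta_j)}
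=\prod_{j=1}^k\prod_{i=1}^p\left(1+\frac{\lambda_j-\theta_j}{\theta_j-\mu_i}\right)
\ \ge\ 1+\frac pL\sum_{j=1}^k(\lambda_j-\theta_j).$$

Lemma 3.3 now shows inductively that $\delta_m\ge\delta_0$ and

$$\delta_{m+1}\ \ge\ \delta_m\left(1+\frac pL\,\varepsilon_{m+1}\right). \tag{4.3}$$

Thus $\delta_{m+1}-\delta_m\ge(p\delta_0/L)\,\varepsilon_{m+1}$. If the algorithm never stops, summing over $m$ and using $\delta_m\le1$ gives (4.2).

If it stops at iteration $m$, then $AW=WT$, so the eigenvalues of $T$ are simple and lie among the $\lambda_i$. Since $\delta_m>0$, the vector $W^Tq_j$ is nonzero for each $j\le k$, and it is an eigenvector of $T$ for $\lambda_j$. The values returned are therefore $\lambda_1,\dots,\lambda_k$. □

**Remark 1:** If $v^{(0)}$ has a component in the eigenspace of each of the $k$ largest distinct eigenvalues of the original matrix, then these are $\lambda_1,\dots,\lambda_k$. This gives [9, Theorem 5.10], with the eigenvalues numbered in the opposite order and with no hypothesis on the subdiagonal elements. Repeated eigenvalues are discussed in Remark 3.

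**Remark 2:** The proof also covers varying dimensions, a case treated in [1]. Let iteration $m$ take $N_m$ Lanczos steps and use the $p_m$ smallest Ritz values as shifts, where $1\le p_m\le N_m-k$. Let $\theta_{j,m+1}$ now denote the $j$-th largest eigenvalue of $T$ at iteration $m$, and keep the definition (3.2). Equation (3.6) holds because $k+p_m\le N_m$. Since $\psi$ is positive and increasing to the right of its roots, the $k$ largest eigenvalues of $\psi(T)^2$ are still $\psi(\theta_1)^2,\dots,\psi(\theta_k)^2$. Hence (3.4) holds, and Theorem 4.1 follows with $\sum_{m\ge0}p_m\varepsilon_{m+1}\le L(1/\delta_0-1)$ in place of (4.2).

## 5. Some Further Consequences.

In this section $k$ and $p$ are fixed, and Algorithm 3.1 is assumed not to stop. This implies $d>k+p$, so Theorem 4.1 applies. The first consequence is a rate of convergence.

**COROLLARY 5.1.** *Under these assumptions, let $g=(\lambda_k-\lambda_{k+1})/L$. Then for all $m\ge0$,*

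$$\frac{\varepsilon_m}{L}\ \le\ \|(I-V_mV_m^T)Q\|_F^2\ \le\ \frac{\delta_0^{-2}-1}{(1+2pg)^m}.$$

*Proof.* The numbers $w_i=\|V_m^Tq_i\|^2$, $1\le i\le d$, lie in $[0,1]$ and sum to $k$. The middle quantity above is therefore

$$s_m=\sum_{i\le k}(1-w_i)=\sum_{i>k}w_i .$$

Taking the trace of $V_m^TAV_m$ gives $\varepsilon_m=\sum_{i\le k}\lambda_i(1-w_i)-\sum_{i>k}\lambda_iw_i$, and hence

$$g\,s_m\le\varepsilon_m/L\le s_m .$$

Let $1-a_1,\dots,1-a_k$ be the squared singular values of $Q^TV_m$. Then $0\le a_j<1$, $s_m=\sum a_j$ and $\delta_m^2=\prod(1-a_j)$. It follows that

$$1-\delta_m^2\le s_m\le t_m,\qquad\text{where } t_m=\delta_m^{-2}-1 .$$

Squaring (4.3) now gives

$$1+t_m\ \ge\ \delta_{m+1}^{-2}\bigl(1+2pg(1-\delta_{m+1}^2)\bigr)=1+(1+2pg)\,t_{m+1}.$$

Thus $s_m\le t_m\le t_0(1+2pg)^{-m}$. □

This rate is not claimed to be sharp. For sharp estimates concerning related restarted Krylov iterations, see Zhou and Neymeyr [12].

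The second consequence concerns the subdiagonal elements $\beta_1^{(m)},\dots,\beta_{k-1}^{(m)}$ of $V_m^TAV_m$, which are assumed in [9] to be bounded away from zero.

**COROLLARY 5.2.** *If $k\ge2$ and Algorithm 3.1 does not stop, then $\min_{i<k}\beta_i^{(m)}\to0$.*

*Proof.* Put $v=v^{(m)}$, $\gamma_j^{(m)}=q_j^Tv$ and $K=(v,Av,\dots,A^{k-1}v)$. Then $K=V_mS$, where $S$ is upper triangular with diagonal $1,\ \beta_1^{(m)},\ \beta_1^{(m)}\beta_2^{(m)},\dots$. Also, $Q^TK$ is a Vandermonde matrix with its rows scaled by the $\gamma_j^{(m)}$. Hence

$$\delta_m\prod_{i=1}^{k-1}\bigl(\beta_i^{(m)}\bigr)^{k-i}=\prod_{1\le i<j\le k}(\lambda_i-\lambda_j)\ \prod_{j=1}^k|\gamma_j^{(m)}| .$$

Since $\delta_m\ge\delta_0$ and $|\gamma_j^{(m)}|\le1$, it suffices to show that $\gamma_k^{(m)}\to0$. For this we use a ratio estimate like the one in [9]. Every shift $\mu$ lies in $[\lambda_d,\lambda_k)$, so

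$$0<\frac{\lambda_k-\mu}{\lambda_1-\mu}\le\rho,\qquad\text{where }\rho=\frac{\lambda_k-\lambda_d}{\lambda_1-\lambda_d}<1 .$$

Therefore $|\gamma_k^{(m)}|\le|\gamma_k^{(m)}/\gamma_1^{(m)}|\le\rho^{pm}\,|\gamma_k^{(0)}/\gamma_1^{(0)}|\to0$. □

**Remark 3:** For $k\ge2$, then, no infinite run satisfies the subdiagonal hypothesis of [9]. The meaningful form of the theorem is the one without it, as in [1] and Theorem 4.1. In that form eigenvalues must be counted without multiplicity, since a Krylov space contains at most one direction from each eigenspace. No case of the original statement is lost by this convention, because a repetition among the $k$ largest eigenvalues requires $k\ge2$.

## 6. The Stationary Iteration.

The other convergence result of [9], its Theorem 5.1, concerns a general square matrix $A$ and a fixed polynomial $\psi$. It also has a short proof, although its rate needs a correction for defective matrices.

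Number the eigenvalues, now with algebraic multiplicity, so that $|\psi(\lambda_j)|$ is nonincreasing. Assume that $|\psi(\lambda_k)|>|\psi(\lambda_{k+1})|$, and put $\kappa=|\psi(\lambda_{k+1})/\psi(\lambda_k)|$. Let $\mathcal U\subset\mathbf C^n$ be the invariant subspace belonging to $\lambda_{k+1},\dots,\lambda_n$. Let $\pi_m=\beta_1\cdots\beta_k$ be the product of the first $k$ Arnoldi residual norms for the starting vector $\psi(A)^mv/\|\psi(A)^mv\|$, with $\pi_m=0$ if one of these residuals vanishes.

**THEOREM 6.1.** *Under these assumptions, if $v\notin\mathcal U$, there is a constant $C$ such that*

$$\pi_m\le C\,\|(\psi(A)|_{\mathcal U})^m\|\,/\,|\psi(\lambda_k)|^m .$$

*Hence $\pi_m=O(m^{s-1}\kappa^m)$, where $s$ is the order of the largest Jordan block of $A|_{\mathcal U}$. In particular $\pi_m\to0$, and $\pi_m=O(\kappa^m)$ if $A|_{\mathcal U}$ is diagonalizable.*

*Proof.* Put $\phi(\lambda)=\prod_{j\le k}(\lambda-\lambda_j)$, so that $\phi(A)v\in\mathcal U$. Since $\phi$ is monic of degree $k$, the Arnoldi recurrence from a unit vector $u$ shows that the component of $\phi(A)u$ orthogonal to $\mathcal K_k(u)$ has norm $\beta_1\cdots\beta_k$. Thus

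$$\pi_m\,\|\psi(A)^mv\|\le\|\psi(A)^m\phi(A)v\|\le\|(\psi(A)|_{\mathcal U})^m\|\,\|\phi(A)v\| .$$

Since $v\notin\mathcal U$, the minimal polynomial of $v$ has the form $(\lambda-\lambda_j)f(\lambda)$ for some $j\le k$. Then $x=f(A)v$ is an eigenvector for $\lambda_j$, and

$$0<|\psi(\lambda_k)|^m\|x\|\le\|\psi(A)^mx\|\le\|f(A)\|\,\|\psi(A)^mv\| .$$

Combining these inequalities gives the bound. The remaining assertions follow from the Jordan form. □

**Remark 4:** In [9] the bound $O(\kappa^m)$ is stated without a condition on the Jordan blocks, but some condition is needed. Take $k=1$, $\psi(\lambda)=\lambda$, $0<\kappa<1$, and

$$A=\begin{pmatrix}1&0&0\\0&\kappa&1\\0&0&\kappa\end{pmatrix},\qquad v=\frac{e_1+e_3}{\sqrt2}.$$

Then $A^mv$ is a multiple of $y=(1,\,m\kappa^{m-1},\,\kappa^m)^T$. The area of the parallelogram spanned by $y$ and $Ay$ is $\pi_m\|y\|^2$. Projection onto the first two coordinates shows that this area is at least $|(m+1)\kappa^m-m\kappa^{m-1}|$. Since $\|y\|\to1$, it follows that $\pi_m/\kappa^m\to\infty$.

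## 7. Conclusions.

Convergence of the symmetric exact shift iteration follows from the single inequality (3.4), which also yields a linear rate and accommodates varying dimensions. Symmetry is used to place each $\theta_j$ between the shifts and $\lambda_j$, and to identify the singular values of $\psi(T)$. Neither step is available for a general matrix, and no claim is made here about exact shifts in the nonsymmetric case.
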